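\documentclass[journal]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,mathtools,cite,enumitem}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\spec}{\operatorname{spec}}

\begin{document}

\title{On the dissipativity of linear systems with arbitrary quadratic supply rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system is dissipative, in the sense of Willems, if only a finite supply can be extracted from each initial state. For a linear system with a quadratic supply rate, this is known to be equivalent to a linear matrix inequality when the system is controllable, or when the supply rate is that of a passive or non-expansive system. In this paper, we characterise dissipativity for every finite-dimensional, continuous-time, linear time-invariant state-space system and every quadratic supply rate. We first give a finite algebraic test for the existence of a locally bounded storage function. For stabilizable systems, this is a test for dissipativity itself. We then give a necessary and sufficient condition for dissipativity in general, and we prove that it is decidable when the data are algebraic numbers. Once non-stabilizable systems are admitted, the problem is coNP-hard, and no semialgebraic condition describes it. Indeed, there is a seven-state system with a frequency parameter $\omega>0$ that is dissipative precisely when $\omega$ is rational.
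\end{abstract}

\section{Introduction}
The theory of dissipative systems begins with an optimal control problem: from a given initial state, find the greatest supply that can be extracted \cite{W72}. The system is dissipative if this \emph{available storage} is always finite. For a controllable linear system with a quadratic supply rate, that holds if and only if a Linear Matrix Inequality (LMI) has a non-negative definite solution \cite{W71,W72}. Many physical systems are not controllable, and the question of when such a system is dissipative has been raised repeatedly \cite{CWB,PB,HB}.

Hughes answered it for the supply rates of passive and non-expansive systems \cite{H17,H18}. For those two supply rates the available storage is a quadratic form, and the LMI remains exact with no assumptions on the system. The proof uses the fact that, from any state, the supply can be kept non-positive indefinitely. Other supply rates lack this property, and the LMI need not be necessary for dissipativity (Remark \ref{rem:sig}). Criteria for solving the LMI therefore do not settle the original question.

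Here we answer that question for all quadratic supply rates and all finite-dimensional, continuous-time, linear time-invariant state-space systems. The answer has two parts. The existence of a \emph{locally bounded} storage function is decided by a frequency inequality and four algebraic conditions on a polynomial matrix, and for stabilizable systems this is the same as dissipativity. For other systems the available storage can be finite without being locally bounded. Its finiteness then depends on the integer relations among the frequencies of the uncontrollable modes. It is decidable for algebraic data, but it is coNP-hard, and it is not a semialgebraic property of the data.

Section \ref{sec:np} collects notation and the published results that we use. Section \ref{sec:ds} introduces the concept of a \emph{dissipative pair} and states the first main result (Theorem \ref{thm:ud}), which is proved in Sections \ref{sec:ext} and \ref{sec:char}. The central step is Lemma \ref{lem:ext}, which shows that only a finite-dimensional space of trajectories needs to be tested. Section \ref{sec:ns} states the results on systems that need not be stabilizable (Theorems \ref{thm:d} and \ref{thm:hard}), and Sections \ref{sec:dec} and \ref{sec:hard} prove them. Appendices \ref{app:red} and \ref{app:sig} contain two supporting arguments.

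\section{Notation and preliminaries}
\label{sec:np}
We write $|\cdot|$ for the Euclidean norm, $j$ for $\sqrt{-1}$, $\col(\cdots)$ for a block column, and $\overline{\mathbb{C}}_{-}$ for the closed left-half plane. We consider
\begin{equation}
\tfrac{dx}{dt}=Ax+Bu,\qquad A\in\R^{d\times d},\ B\in\R^{d\times n}, \label{eq:sys}
\end{equation}
with locally square integrable inputs. Any dimension may be zero. The \emph{supply rate} $\sigma(x,u)$ is an arbitrary real quadratic form. This includes every quadratic form in $u$ and an output $y=Cx+Du$.

A real square matrix $H$ has a unique decomposition
\begin{equation}
H=\Delta+E+N \label{eq:jord}
\end{equation}
into commuting real matrices, where $N$ is nilpotent, and $\Delta$ and $E$ act as $\Re(\lambda)$ and $j\Im(\lambda)$ on the generalised eigenspace of each eigenvalue $\lambda$. The group $e^{Et}$ is bounded. We let $\Z_{\alpha}\coloneqq\ker(\Delta-\alpha I)$ and $\Z_{+}\coloneqq\bigoplus_{\alpha>0}\Z_{\alpha}$, and we denote by $\Pi_{\alpha}$ the projection onto $\Z_{\alpha}$ along the other $\Z_{\beta}$.

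A set is \emph{semialgebraic} if it is defined by a Boolean combination of polynomial inequalities. By the Tarski--Seidenberg theorem \cite{BPR}, quantifying over real variables preserves this class, and the quantifiers can be eliminated by an algorithm when the coefficients are algebraic numbers. By Kronecker's theorem \cite[Chapter III]{Cas}, for any $t_{0}$, the closure of $\{(e^{j\omega_{1}t},\ldots,e^{j\omega_{k}t})\mid t\geq t_{0}\}$ consists of those $\psi\in\mathbb{C}^{k}$ with entries of modulus one that satisfy $\prod_{i}\psi_{i}^{l_{i}}=1$ whenever $l\in\mathbb{Z}^{k}$ and $\sum_{i}l_{i}\omega_{i}=0$.

We also use the following classical result.
\begin{lemma}
\label{lem:are}
Let $(A_{11},B_{1})$ be controllable and let $Q_{11}$ be symmetric. The following are equivalent:
\begin{enumerate}[label=\arabic*.,leftmargin=0.5cm]
\item $\int_{0}^{\tau}(|u|^{2}+x_{1}^{T}Q_{11}x_{1})dt\geq0$ whenever $\tau\geq0$, $\frac{dx_{1}}{dt}=A_{11}x_{1}+B_{1}u$ and $x_{1}(0)=x_{1}(\tau)=0$.
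\item For all real $\omega$ with $j\omega\notin\spec(A_{11})$,
\begin{equation}
I+B_{1}^{T}(-j\omega I{-}A_{11}^{T})^{-1}Q_{11}(j\omega I{-}A_{11})^{-1}B_{1}\geq0. \label{eq:fdi}
\end{equation}
\item There is a real symmetric $K$ with $A_{11}^{T}K+KA_{11}+Q_{11}=KB_{1}B_{1}^{T}K$ and $\spec(A_{11}-B_{1}B_{1}^{T}K)\subset\overline{\mathbb{C}}_{-}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See \cite[Theorems 2--5]{W71}.
\end{IEEEproof}

\section{Dissipative systems}
\label{sec:ds}
\begin{definition}[Available storage, Dissipative system]
\label{def:sa}
The \emph{available storage} of (\ref{eq:sys}) is
\[
S_{a}(x_{0})\coloneqq\sup\Big\{-\int_{0}^{\tau}\sigma(x,u)dt\ \Big|\ \tau\geq0,\ x(0)=x_{0}\Big\}.
\]
The system is \emph{dissipative} if $S_{a}(x_{0})<\infty$ for all $x_{0}$. It is \emph{uniformly dissipative} if there is a $c$ such that $S_{a}(x_{0})\leq c|x_{0}|^{2}$ for all $x_{0}$.
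\end{definition}

A \emph{storage function} is an $S\colon\R^{d}\to[0,\infty)$ that satisfies $S(x(t_{1}))\leq S(x(t_{0}))+\int_{t_{0}}^{t_{1}}\sigma\,dt$ for all trajectories and all $t_{1}\geq t_{0}$. One exists if and only if the system is dissipative, and $S_{a}$ is then the least one \cite[Part I, Theorem 1]{W72}. A quadratic form $x^{T}Xx$ is a storage function if and only if
\begin{equation}
X\geq0\ \text{ and }\ 2x^{T}X(Ax+Bu)\leq\sigma(x,u)\ \text{ for all }x,u. \label{eq:lmi}
\end{equation}

\begin{remark}
\label{rem:sig}
Let $\sigma$ be a non-degenerate quadratic form in $(u,y)$ with $n_{+}$ positive and $n_{-}$ negative squares. If $n_{-}=0$ then every system is dissipative, and if $n_{+}<n$ then none is. If $n_{+}=n$, then \cite[Theorem 20]{H18} shows that dissipativity is equivalent to the solvability of (\ref{eq:lmi}). In every other case, there is a uniformly dissipative system for which (\ref{eq:lmi}) has no solution (see Appendix \ref{app:sig}).\hfill$\triangle$
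\end{remark}

Our conditions are stated for a normal form of the problem. Given a symmetric $F$, we call $\int_{t_{0}}^{t_{1}}\sigma\,dt+x(t_{1})^{T}Fx(t_{1})$ the \emph{cost} of a trajectory on $[t_{0},t_{1}]$. We let $V(x_{0})$ be the supremum of minus the cost over all $t_{1}>t_{0}$ and all trajectories with $x(t_{0})=x_{0}$, so $V=S_{a}$ when $F=0$. The problem is \emph{regular} if $\sigma=|u|^{2}+x^{T}Qx$ for some symmetric $Q$.

\begin{lemma}
\label{lem:red}
There is a procedure, with at most $d+n+1$ steps of linear algebra, that either shows that (\ref{eq:sys}) is not dissipative, or returns a regular problem, a surjective matrix $L$ and a symmetric matrix $\Xi$ such that $S_{a}(x_{0})=x_{0}^{T}\Xi x_{0}+V(Lx_{0})$ for all $x_{0}$.
\end{lemma}

This is the classical reduction of singular control problems \cite{Goh,CA}, and a proof is given in Appendix \ref{app:red}. We call the returned problem the \emph{regular form}, and we write it in controller staircase form:
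\begin{equation*}
\tfrac{dx_{1}}{dt}=A_{11}x_{1}+A_{12}x_{2}+B_{1}u,\qquad \tfrac{dx_{2}}{dt}=A_{22}x_{2},
\end{equation*}
with $(A_{11},B_{1})$ controllable, $x=\col(x_{1},x_{2})$, and $Q$ partitioned compatibly. An \emph{extremal} is a trajectory with $u=-B_{1}^{T}p$, where $z\coloneqq\col(x_{1},p,x_{2})$ satisfies $\frac{dz}{dt}=Hz$ and
\begin{equation}
H\coloneqq\begin{bmatrix}A_{11}&-B_{1}B_{1}^{T}&A_{12}\\-Q_{11}&-A_{11}^{T}&-Q_{12}\\0&0&A_{22}\end{bmatrix}. \label{eq:H}
\end{equation}
The notation introduced with (\ref{eq:jord}) now refers to this $H$.

Define symmetric matrices $M$ and $M_{F}$ by $z^{T}Mz=|B_{1}^{T}p|^{2}+x^{T}Qx$ and $z^{T}M_{F}z=x^{T}Fx$. Let $\mathcal{L}(X)\coloneqq H^{T}X+XH$ for symmetric $X$. For large $k$, the kernel and image of $\mathcal{L}^{k}$ are complementary, and $\mathcal{L}$ is invertible on the image. So $M=M_{0}+\mathcal{L}(Y)$ for a unique $M_{0}$ in that kernel and $Y$ in that image. Then
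\begin{equation}
G(\tau)\coloneqq M_{F}+Y+\int_{0}^{\tau}e^{-H^{T}t}M_{0}e^{-Ht}dt \label{eq:G}
\end{equation}
is a polynomial matrix, since the integrand is $e^{-t\mathcal{L}}M_{0}$. By integration, the cost on $[0,\tau]$ of the extremal that starts at $z$ is
\begin{equation}
J_{\tau}(z)=(e^{H\tau}z)^{T}G(\tau)e^{H\tau}z-z^{T}Yz. \label{eq:J}
\end{equation}
If $\zeta\in\Z_{\alpha}$, $\eta\in\Z_{\beta}$ and $\alpha+\beta\neq0$, then $\zeta^{T}G(\tau)\eta$ is constant. This is because its derivative is both a polynomial and an exponential polynomial whose exponents are all non-zero. In particular, $G$ defines a constant form on $\Z_{+}$. For $\alpha>0$, we let
\begin{equation*}
\K\coloneqq\{\zeta\in\Z_{+}\mid\zeta^{T}G\zeta=0\},\qquad\K_{\alpha}\coloneqq\K\cap\textstyle\bigoplus_{\beta\geq\alpha}\Z_{\beta}.
\end{equation*}

\begin{definition}[Dissipative pair]
\label{def:dp}
We call $(H,G)$ a \emph{dissipative pair} if there is a $c$ such that the following hold for all $\tau\geq0$ and all positive $\alpha\in\spec(\Delta)$:
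\begin{enumerate}[label=(\alph*)]
\item $\zeta^{T}G\zeta\geq0$ for all $\zeta\in\Z_{+}$.
\item $\zeta^{T}G(\tau)\eta=0$ for all $\zeta\in\K_{\alpha}$ and $\eta\in\Z_{\beta}$ with $\beta>-\alpha$.
\item $|\zeta^{T}G(\tau)e^{N\tau}\eta|\leq c|e^{-N\tau}\Pi_{\alpha}\zeta||\eta|$ for all $\zeta\in\K_{\alpha}$ and $\eta\in\Z_{-\alpha}$.
\item $(e^{N\tau}\eta+\zeta)^{T}G(\tau)(e^{N\tau}\eta+\zeta)\geq-c|\eta|^{2}$ for all $\eta\in\Z_{0}$ and $\zeta\in\Z_{+}$.
\end{enumerate}
\end{definition}

\begin{remark}
For $\zeta\in\Z_{+}$, the number $\zeta^{T}G\zeta$ is the cost of the extremal that arrives at $\zeta$ from the infinite past. So (a) is a Pick matrix condition, of the kind obtained for controllable systems in \cite{TR}, and $\K$ represents the extremals that can be built up at no cost. Condition (b) makes these orthogonal to every extremal whose product with them decays exponentially into the past. It is a counterpart of the coupling condition in \cite[Definition 8(c) and Remark 9]{H18}, but here the growth rates matter. Conditions (c) and (d) treat the borderline rates. They amount to checking the degrees and leading coefficients of finitely many polynomials (Remark \ref{rem:test}). If $H$ is diagonalisable, then $G(\tau)=G(0)+\tau M_{0}$. Given (a) and (b), they then say that $M_{0}$ vanishes on each $\K_{\alpha}\times\Z_{-\alpha}$ and is non-negative on $\Z_{0}$.\hfill$\triangle$
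\end{remark}

Our first main result is the following.
\begin{theorem}
\label{thm:ud}
For any system (\ref{eq:sys}) and any quadratic supply rate, the following are equivalent:
\begin{enumerate}[label=\arabic*.,leftmargin=0.5cm]
\item The system is uniformly dissipative.
\item There is a locally bounded storage function.
\item Lemma \ref{lem:red} returns a regular form that satisfies (\ref{eq:fdi}), and there is a $c$ such that $J_{\tau}(z)\geq-c|z|^{2}$ for all $z$ and all $\tau\geq0$.
\item Lemma \ref{lem:red} returns a regular form that satisfies (\ref{eq:fdi}), and $(H,G)$ is a dissipative pair.
\end{enumerate}
If $(A,B)$ is stabilizable, then these conditions hold if and only if the system is dissipative.
\end{theorem}

Apart from \cite{H17,H18}, the closest earlier work on uncontrollable systems concerns quadratic solutions to the dissipation inequality, often without the sign constraint. Such solutions are studied for single-input single-output systems with no uncontrollable imaginary axis modes in \cite{CWB}, under a strictness assumption in \cite{PB}, and through the non-strict Riccati inequality in \cite{Sch}. The indefinite problem in \cite{VSB} has an infinite horizon in place of a free one. There, stabilizability and a semidefinite solution to the Riccati inequality are assumed in order to ensure a finite optimal cost. The next two examples show what Theorem \ref{thm:ud} detects when (\ref{eq:lmi}) has no solution.

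First, let $\beta>0$ and $v\coloneqq u-2x_{1}$, and consider the asymptotically stable system
\begin{gather*}
\tfrac{dx_{1}}{dt}=-x_{1}+u,\qquad\tfrac{dx_{2}}{dt}=-\beta x_{2},\\
\sigma=v^{2}+2vx_{2}+2(1-\beta)x_{1}x_{2}=v^{2}+\tfrac{d}{dt}(2x_{1}x_{2}).
\end{gather*}
The greatest supply that can be extracted from the state $x$ on $[0,\tau]$ is
\[
2x_{1}x_{2}(1-e^{(1-\beta)\tau})+\tfrac{1}{2}x_{2}^{2}(e^{2(1-\beta)\tau}-e^{-2\beta\tau}).
\]
So the system is dissipative if and only if $\beta\geq1$. This threshold is condition (b), applied to the extremals $\col(e^{t},0)$ and $\col(0,e^{-\beta t})$. The first of these has zero supply, which forces any quadratic storage function to be a multiple of $x_{2}^{2}$. Since $S_{a}\geq2x_{1}x_{2}$ when $\beta>1$, there is then no solution to (\ref{eq:lmi}).

Second, consider
\begin{equation}
\tfrac{dx_{1}}{dt}=u,\ \ \tfrac{dx_{2}}{dt}=x_{3},\ \ \tfrac{dx_{3}}{dt}=0,\ \ \sigma=u^{2}+x_{2}^{2}-2\kappa x_{1}x_{3}. \label{eq:ex}
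\end{equation}
The optimal input on $[0,\tau]$ is $u(t)=\kappa x_{3}(\tau-t)$. From the state $x$, it extracts
\[
2\kappa x_{1}x_{3}\tau-\tau(x_{2}+\tfrac{1}{2}x_{3}\tau)^{2}-\tfrac{1}{12}(1-4\kappa^{2})x_{3}^{2}\tau^{3}.
\]
It follows that the system is uniformly dissipative if and only if $|\kappa|\leq\frac{1}{2}$, which is condition (d), and is dissipative if and only if $|\kappa|<1$. In contrast, (\ref{eq:lmi}) forces the first row of $X$ to vanish, so it is solvable only for $\kappa=0$.

\section{Dissipative systems and their extremals}
\label{sec:ext}
A bound on the cost of extremals in terms of $|z|$ does not directly bound the available storage, because $z$ contains the costate $p$, which can be much larger than $x$. The next lemma removes this dependence. If the extracted supply were large, then starting the trajectory earlier would increase it at an exponential rate. The Riccati equation permits only a polynomial rate.

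\begin{lemma}
\label{lem:ext}
Consider a regular problem that satisfies (\ref{eq:fdi}). For $c>0$, let
\[
W_{c}(w)\coloneqq\sup\{-J_{\tau}(z)-c|z|^{2}\mid\tau\geq0,\ z=\col(x_{1},p,w)\},
\]
where $x_{1}$ and $p$ are free. The following hold:
\begin{enumerate}[label=\arabic*.,leftmargin=0.5cm]
\item There is a $c>0$ such that $W_{c}(w)\leq V(\col(0,e^{-A_{22}}w))$ for all $w$.
\item For each $c>0$ there are an integer $m$ and a constant $C$ such that every $x_{0}=\col(x_{1},w)$ satisfies
\[
V(x_{0})\leq C\Big(|x_{0}|^{2}+\sum_{i=1}^{m}\max\{0,W_{c}(e^{-iA_{22}}w)\}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $K$ be as in Lemma \ref{lem:are}, and let $A_{K}\coloneqq A_{11}-B_{1}B_{1}^{T}K$. By a \emph{variation} we mean a trajectory $(\tilde{x},\tilde{u})$ with $\tilde{x}_{2}=0$. We associate with it $v\coloneqq\tilde{u}+B_{1}^{T}K\tilde{x}_{1}$, so that $\frac{d\tilde{x}_{1}}{dt}=A_{K}\tilde{x}_{1}+B_{1}v$. The Riccati equation gives $\sigma(\tilde{x},\tilde{u})=|v|^{2}-\frac{d}{dt}(\tilde{x}_{1}^{T}K\tilde{x}_{1})$. If $(x,u)$ is an extremal, then (\ref{eq:H}) gives $u^{T}\tilde{u}+x^{T}Q\tilde{x}=-\frac{d}{dt}(p^{T}\tilde{x}_{1})$. Hence
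\begin{multline}
\int_{t_{0}}^{t_{1}}\sigma(x+\tilde{x},u+\tilde{u})dt=\int_{t_{0}}^{t_{1}}(\sigma(x,u)+|v|^{2})dt\\
-\big[2p^{T}\tilde{x}_{1}+\tilde{x}_{1}^{T}K\tilde{x}_{1}\big]_{t_{0}}^{t_{1}}. \label{eq:var}
\end{multline}

For $t_{1}>t_{0}$, there is a unique extremal with prescribed $x(t_{0})$ and $x_{1}(t_{1})$, and it depends linearly on these data. To see this, note that $p(t_{0})$ must solve a square linear system, so it suffices to prove uniqueness for zero data. Such an extremal is itself a variation with zero end states. The two identities above show that its total supply equals both $0$ and $\int|v|^{2}dt$. So $v=0$, whence $x=0$ and $u=0$. Then $B_{1}^{T}p=0$ and $\frac{dp}{dt}=-A_{11}^{T}p$, and controllability gives $p=0$. By (\ref{eq:var}), each extremal has the least cost among the trajectories with its end states.

{\bf Condition 1.}\hspace{0.3cm} Any trajectory that starts at $x_{0}=\col(x_{1},w)$ at time $0$ can be preceded by the extremal on $[-1,0]$ from $\col(0,e^{-A_{22}}w)$ to $x_{0}$. The added supply is a quadratic form in $x_{0}$, so it is at most $c_{0}|x_{0}|^{2}$ for some $c_{0}>0$. This proves condition 1 with $c=c_{0}$.

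{\bf Condition 2.}\hspace{0.3cm} We first fix the constants. By controllability, there is a $\delta>0$ such that, for each vector $e$, some variation on $[-1,1]$ has zero end states, $\tilde{x}_{1}(0)=e$, and $\int|v|^{2}dt\leq|e|^{2}/(2\delta)$. Let $\rho\coloneqq1+\delta/c$, and let $\gamma_{m}$ be the norm of $\int_{0}^{m}e^{A_{K}t}B_{1}B_{1}^{T}e^{A_{K}^{T}t}dt$. Since $\spec(A_{K})\subset\overline{\mathbb{C}}_{-}$, the sequence $\gamma_{m}$ grows at most polynomially. We may therefore choose $m\geq3$ with
\begin{equation}
\delta\rho^{m-2}\geq2\gamma_{m}. \label{eq:m}
\end{equation}
Let $\epsilon$ denote the bracket in condition 2, which we may suppose is finite. Below, the constants in $O(\cdot)$ depend only on the problem and on $c$.

Fix a trajectory on $[0,\tau]$ that starts at $x_{0}$. For $i=1,\ldots,m$, consider the extremal on $[-i,\tau]$ from $\col(0,e^{-iA_{22}}w)$ to the same final state $x(\tau)$. Let $-s_{i}$ be its cost, and let $p_{i}$ be its initial costate. From the proof of condition 1, minus the cost of the fixed trajectory is at most $s_{1}+c_{0}|x_{0}|^{2}$. So it suffices to show that $s_{1}\leq O(\epsilon)$. By the definition of $W_{c}$,
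\begin{equation}
s_{i}\leq c|p_{i}|^{2}+O(\epsilon). \label{eq:s1}
\end{equation}

Let $i<k\leq m$. Precede the $i$th extremal by the extremal on $[-k,-i]$ that has $x_{2}(t)=e^{A_{22}t}w$ and has $x_{1}=0$ at both ends. The latter has supply $O(|w|^{2})$ and costate $O(|w|)$. The trajectories on $[-k,\tau]$ with the same end states as this concatenation are obtained by adding variations with zero end states. Applying (\ref{eq:var}) on the two subintervals gives
\begin{equation}
s_{k}=s_{i}+O(|w|^{2})+\sup\Big(-2q^{T}\tilde{x}_{1}(-i)-\int_{-k}^{\tau}|v|^{2}dt\Big), \label{eq:s2}
\end{equation}
where the supremum is over those variations, and $q=p_{i}+O(|w|)$ is the jump in the costate at time $-i$.

First take $k=i+1$, and use a variation supported on $[-i-1,-i+1]$ with $\tilde{x}_{1}(-i)=-2\delta q$. This shows that the supremum is at least $2\delta|q|^{2}$. Since $2|q|^{2}\geq|p_{i}|^{2}-O(|w|^{2})$, we obtain from (\ref{eq:s1}) that
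\begin{equation*}
s_{i+1}\geq s_{i}+\delta|p_{i}|^{2}-O(\epsilon)\geq\rho s_{i}-O(\epsilon).
\end{equation*}
Using the first inequality for $i=1$ and the second thereafter,
\begin{equation}
s_{m}\geq\rho^{m-2}(s_{1}+\delta|p_{1}|^{2})-O(\epsilon). \label{eq:s3}
\end{equation}
Next take $i=1$ and $k=m$ in (\ref{eq:s2}). Here $\tilde{x}_{1}(-1)=\int_{-m}^{-1}e^{A_{K}(-1-t)}B_{1}v(t)dt$, so the supremum is at most $\gamma_{m}|q|^{2}$ by the Cauchy--Schwarz inequality. Hence
\begin{equation}
s_{m}\leq s_{1}+2\gamma_{m}|p_{1}|^{2}+O(\epsilon). \label{eq:s4}
\end{equation}
Together, (\ref{eq:m}), (\ref{eq:s3}) and (\ref{eq:s4}) give $(\rho^{m-2}-1)s_{1}\leq O(\epsilon)$, and $\rho^{m-2}>1$.
\end{IEEEproof}

\section{Explicit characterisation of uniform dissipativity}
\label{sec:char}
We now prove Theorem \ref{thm:ud}. We write $g_{\tau}(\zeta,\eta)\coloneqq\zeta^{T}G(\tau)\eta$ and $\|\zeta\|_{\tau}\coloneqq|e^{-H\tau}\zeta|$. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds, with constants that are independent of $\tau\geq0$ and of the vectors involved. Since $e^{Et}$ is bounded,
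\begin{equation}
\|\zeta\|_{\tau}\asymp\textstyle\sum_{\alpha}e^{-\alpha\tau}|e^{-N\tau}\Pi_{\alpha}\zeta|. \label{eq:norm}
\end{equation}
We will use repeatedly that $G(\tau)$ and $e^{\pm N\tau}$ are polynomial in $\tau$.

Whenever (a) and (b) of Definition \ref{def:dp} hold, we can make the following construction. By (a), $\K$ is the nullspace of $G$ on $\Z_{+}$. By (b), it is orthogonal to $\Z_{0}$. Since $G$ is constant on $\Z_{+}\times(\Z_{+}\oplus\Z_{0})$, there is a constant linear map $\Lambda\colon\Z_{0}\to\Z_{+}$ such that
\begin{equation}
g_{\tau}(\zeta,\eta+\Lambda\eta)=0\ \text{ for all }\zeta\in\Z_{+},\ \eta\in\Z_{0}. \label{eq:lam}
\end{equation}
Thus $\zeta=\Lambda\eta$ minimises $g_{\tau}(\eta+\zeta,\eta+\zeta)$ over $\Z_{+}$. For positive $\alpha\in\spec(\Delta)$, let $\mathcal{V}_{\alpha}$ be a complement of $\K_{\alpha}\cap\ker\Pi_{\alpha}$ in $\K_{\alpha}$, and let $\mathcal{C}_{\alpha}$ be a complement of $\Pi_{\alpha}\mathcal{V}_{\alpha}$ in $\Z_{\alpha}$. Define a linear map $\Psi$ by $\Psi\Pi_{\alpha}v=v$ for $v\in\mathcal{V}_{\alpha}$; $\Psi=I+\Lambda$ on $\Z_{0}$; and $\Psi=I$ on $\mathcal{C}\coloneqq\bigoplus\mathcal{C}_{\alpha}$ and on $\Z_{-}\coloneqq\bigoplus_{\beta<0}\Z_{\beta}$. Then $\Psi-I$ maps each $\Z_{\alpha}$ into $\bigoplus_{\beta>\alpha}\Z_{\beta}$. So $\Psi$ is invertible and $e^{-H\tau}\Psi e^{H\tau}\to I$ as $\tau\to\infty$, which gives
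\begin{equation}
\|\Psi\zeta\|_{\tau}\asymp\|\zeta\|_{\tau}. \label{eq:psi}
\end{equation}
Also, $\K=\bigoplus\mathcal{V}_{\alpha}$ and $\Z_{+}=\mathcal{C}\oplus\K$, so $G$ is positive definite on $\mathcal{C}$.

\begin{IEEEproof}[Proof of Theorem \ref{thm:ud}]
{\bf 1 $\boldsymbol{\Leftrightarrow}$ 2.}\hspace{0.3cm} This holds since $S_{a}$, when finite, is the least storage function, and $S_{a}(\lambda x)=\lambda^{2}S_{a}(x)$ for $\lambda\neq0$.

{\bf 1 $\boldsymbol{\Leftrightarrow}$ 3.}\hspace{0.3cm} If the system is dissipative, then Lemma \ref{lem:red} returns a regular form with $V(0)<\infty$. By scaling, every trajectory from the origin has non-negative cost, so (\ref{eq:fdi}) holds by Lemma \ref{lem:are}. Also by Lemma \ref{lem:red}, uniform dissipativity is equivalent to a bound $V(x)\leq c|x|^{2}$. This bound implies $J_{\tau}(z)\geq-c|z|^{2}$. Conversely, condition 3 gives $W_{c}\leq0$ for some $c>0$, and Lemma \ref{lem:ext} then bounds $V$.

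By (\ref{eq:J}), the inequality in condition 3 holds for some $c$ if and only if, for some $c>0$,
\begin{equation}
g_{\tau}(\zeta,\zeta)+c\|\zeta\|_{\tau}^{2}\geq0\ \text{ for all }\zeta\text{ and }\tau\geq0. \label{eq:psd}
\end{equation}

{\bf 3 $\boldsymbol{\Rightarrow}$ 4.}\hspace{0.3cm} If $\zeta\in\Z_{+}$, then $\|\zeta\|_{\tau}\to0$, and (a) follows. If $\zeta\in\K$, then the Cauchy--Schwarz inequality for the form in (\ref{eq:psd}) gives
\begin{equation}
|g_{\tau}(\zeta,\eta)|\lesssim\|\zeta\|_{\tau}\big(\|\eta\|_{\tau}+|g_{\tau}(\eta,\eta)|^{1/2}\big). \label{eq:cs}
\end{equation}
For $\zeta$ and $\eta$ as in (b), the right-hand side tends to zero by (\ref{eq:norm}). As $g_{\tau}(\zeta,\eta)$ is a polynomial, this proves (b).

By (b), neither side of (c) changes when an element of $\K_{\alpha}\cap\ker\Pi_{\alpha}$ is added to $\zeta$. We may thus take $\zeta\in\mathcal{V}_{\alpha}$, for which $\|\zeta\|_{\tau}\asymp e^{-\alpha\tau}|e^{-N\tau}\Pi_{\alpha}\zeta|$ by (\ref{eq:psi}). For $\eta\in\Z_{-\alpha}$, substitute $e^{N\tau}\eta$ for $\eta$ in (\ref{eq:cs}). The bracket is then $\lesssim e^{\alpha\tau}|\eta|$, which proves (c). Finally, the left-hand side of (d) is least when $e^{N\tau}\eta+\zeta=\Psi e^{N\tau}\eta$. Since $\|\Psi e^{N\tau}\eta\|_{\tau}\asymp|\eta|$, condition (d) follows from (\ref{eq:psd}).

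{\bf 4 $\boldsymbol{\Rightarrow}$ 3.}\hspace{0.3cm} Write an arbitrary vector as
\[
\zeta=\gamma+\textstyle\sum_{\alpha>0}v_{\alpha}+\Psi\eta_{0}+\eta_{-},
\]
with $\gamma\in\mathcal{C}$, $v_{\alpha}\in\mathcal{V}_{\alpha}$, $\eta_{0}\in\Z_{0}$ and $\eta_{-}\in\Z_{-}$. Then $\Psi^{-1}\zeta=\gamma+\sum\Pi_{\alpha}v_{\alpha}+\eta_{0}+\eta_{-}$. Since $\|\Pi_{\alpha}\gamma\|_{\tau}\lesssim|\gamma|$, it follows from (\ref{eq:norm}) and (\ref{eq:psi}) that
\begin{equation}
\|\eta_{0}\|_{\tau}+\|\eta_{-}\|_{\tau}\lesssim\|\zeta\|_{\tau},\quad\|\Pi_{\alpha}v_{\alpha}\|_{\tau}\lesssim\|\zeta\|_{\tau}+|\gamma|. \label{eq:comp}
\end{equation}
By (\ref{eq:lam}) and the definition of $\K$,
\begin{multline*}
g_{\tau}(\zeta,\zeta)=g_{\tau}(\gamma,\gamma)+g_{\tau}(\Psi\eta_{0},\Psi\eta_{0})\\
+g_{\tau}(2\gamma+2\Psi\eta_{0}+\eta_{-},\eta_{-})+2\textstyle\sum_{\alpha>0>\beta}g_{\tau}(v_{\alpha},\Pi_{\beta}\eta_{-}).
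\end{multline*}
The first term is at least $\mu|\gamma|^{2}$ for some $\mu>0$. By (d), the second is at least $-c|e^{-N\tau}\eta_{0}|^{2}$, and $|e^{-N\tau}\eta_{0}|\asymp\|\eta_{0}\|_{\tau}$. In the third, $|\eta_{0}|$ is at most a polynomial multiple of $\|\eta_{0}\|_{\tau}$, and $|\eta_{-}|$ is at most an exponentially decaying multiple of $\|\eta_{-}\|_{\tau}$. So the modulus of that term is $\lesssim(|\gamma|+\|\zeta\|_{\tau})\|\zeta\|_{\tau}$. In the final sum,
\[
|g_{\tau}(v_{\alpha},\Pi_{\beta}\eta_{-})|\lesssim\|\Pi_{\alpha}v_{\alpha}\|_{\tau}\|\eta_{-}\|_{\tau}.
\]
For $\beta>-\alpha$ this follows from (b), and for $\beta=-\alpha$ from (c). For $\beta<-\alpha$, we have $|v_{\alpha}|\lesssim|\Pi_{\alpha}v_{\alpha}|$, so (\ref{eq:norm}) bounds the ratio of the two sides by a polynomial times $e^{(\alpha+\beta)\tau}$. Using (\ref{eq:comp}), we conclude that
\[
g_{\tau}(\zeta,\zeta)\geq\mu|\gamma|^{2}-C(|\gamma|+\|\zeta\|_{\tau})\|\zeta\|_{\tau}
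\]
for some constant $C$. Minimising over $|\gamma|$ gives (\ref{eq:psd}).

{\bf The stabilizable case.}\hspace{0.3cm} Let $(A,B)$ be stabilizable and let $S_{a}$ be finite. Let $S_{\tau}$ be the supremum in Definition \ref{def:sa} with $\tau$ fixed. A stabilizing feedback shows that $S_{\tau}(x)\geq-C|x|^{2}$, with $C$ independent of $\tau$. As in \cite{Mol}, taking sums and differences of trajectories gives $S_{\tau}(a+b)+S_{\tau}(a-b)=2S_{\tau}(a)+2S_{\tau}(b)$. Therefore
\[
S_{a}(a+b)\leq2S_{a}(a)+2S_{a}(b)+C|a-b|^{2}.
\]
Expanding $x$ in a basis, and using this inequality repeatedly together with homogeneity, we obtain $S_{a}(x)\leq c|x|^{2}$. The converse is immediate.
\end{IEEEproof}

\begin{remark}
\label{rem:test}
Given (a) and (b), conditions (c) and (d) can be checked as follows. Let the columns of $U$ be a basis for $\mathcal{V}_{\alpha}$, and let $L_{1}(\tau)\coloneqq e^{-N\tau}\Pi_{\alpha}U$ and $L_{2}(\tau)\coloneqq(e^{N\tau}\Pi_{-\alpha})^{T}G(\tau)U$. Then $L_{1}(\tau)$ has full column rank for all $\tau$, and (c) holds if and only if each rational matrix $L_{2}(L_{1}^{T}L_{1})^{-1}L_{2}^{T}$ is proper. Next, let $R(\tau)$ be the symmetric polynomial matrix of the form $g_{\tau}(\Psi e^{N\tau}\eta,\Psi e^{N\tau}\eta)$ on $\Z_{0}$. Condition (d) says that $R$ is bounded below. By Rellich's theorem \cite[Section II.6]{Kato}, the eigenvalues of $R(\tau)$ are meromorphic in $1/\tau$ near zero. So each is either bounded or asymptotic to a multiple of a positive integer power of $\tau$. Hence (d) holds if and only if all leading principal minors of $sI+R(s^{2})$ have positive leading coefficients.\hfill$\triangle$
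\end{remark}

\begin{remark}
For a regular problem, let $\frac{dP}{d\tau}=A^{T}P+PA+Q-PBB^{T}P$ with $P(0)=F$. While $P$ exists, completing the square shows that the least cost on $[0,\tau]$ is $x_{0}^{T}P(\tau)x_{0}$, attained by the feedback $u(t)=-B^{T}P(\tau-t)x(t)$. Taking $u=0$ bounds $P$ above on bounded intervals, so a finite escape time would make a diagonal entry unbounded below. Thus, if $V$ is finite, then $P$ exists for all $\tau\geq0$ and $V(x_{0})=\sup_{\tau}(-x_{0}^{T}P(\tau)x_{0})$. Our proofs also show, for arbitrary $A$, $B$ and symmetric $Q$, $F$, that $P$ exists and is bounded below on $[0,\infty)$ if and only if (\ref{eq:fdi}) holds and $(H,G)$ is a dissipative pair.\hfill$\triangle$
\end{remark}

\section{Systems that need not be stabilizable}
\label{sec:ns}
When $\frac{1}{2}<|\kappa|<1$, the system (\ref{eq:ex}) is dissipative but has no locally bounded storage function. To cover such systems, let $E_{2}$ be the matrix that takes the place of $E$ when $A_{22}$ is decomposed as in (\ref{eq:jord}). Let $\Tor$ be the closure of $\{e^{E_{2}t}\mid t\in\R\}$. By Kronecker's theorem, this compact group is a semialgebraic set, determined by the integer relations among the imaginary parts of the eigenvalues of $A_{22}$. Also, let
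\begin{equation*}
\Theta(\tau)\coloneqq e^{(\Delta+N)^{T}\tau}G(\tau)e^{(\Delta+N)\tau}.
\end{equation*}
The entries of $\Theta$ are polynomials in $\tau$ and the real exponentials $e^{\alpha\tau}$, $\alpha\in\spec(\Delta)$, so they do not oscillate.

\begin{theorem}
\label{thm:d}
For any system (\ref{eq:sys}) and any quadratic supply rate, the following are equivalent:
\begin{enumerate}[label=\arabic*.,leftmargin=0.5cm]
\item The system is dissipative.
\item Lemma \ref{lem:red} returns a regular form that satisfies (\ref{eq:fdi}), and there is a $c$ with the following property. For each $w$ there is a $b$ such that
\begin{equation}
z^{T}\Theta(\tau)z+c|z|^{2}\geq-b \label{eq:tor}
\end{equation}
for all $\tau\geq0$ and all $z=\col(x_{1},p,\theta w)$ with $\theta\in\Tor$.
\end{enumerate}
Moreover, there is an algorithm that decides these conditions when the coefficients of $A$, $B$ and $\sigma$ are real algebraic numbers.
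\end{theorem}

The last theorem shows that the arithmetic in this condition cannot be avoided, and that no polynomial time test exists unless P${}={}$NP. The systems constructed have no inputs and are not stabilizable.

\begin{theorem}
\label{thm:hard}
The following hold:
\begin{enumerate}[label=\arabic*.,leftmargin=0.5cm]
\item From any finite set of quadratic equations with rational coefficients, one can construct in polynomial time a system and a quadratic supply rate, with rational coefficients, such that the system is dissipative if and only if the equations have no real solution. In particular, deciding dissipativity is coNP-hard.
\item There are a system with $d=7$ and a quadratic supply rate, whose coefficients are polynomials in $\omega>0$, such that the system is dissipative if and only if $\omega$ is rational.
\end{enumerate}
\end{theorem}

\begin{remark}
The positive rationals do not form a semialgebraic set. So, by the Tarski--Seidenberg theorem, dissipativity of seven-state systems is not equivalent to the solvability of any LMI whose coefficients depend semialgebraically on the data.\hfill$\triangle$
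\end{remark}

Kronecker's theorem and quantifier elimination were used together by Ouaknine and Worrell \cite{OW} to study the sign of linear recurrences, and related hardness results appear in \cite{OW,BDJB}. Those papers concern one given initial state. Dissipativity concerns all initial states, and this allows us to use Baire's theorem in place of estimates from Diophantine approximation.

\section{Decidability of dissipativity}
\label{sec:dec}
\begin{IEEEproof}[Proof of Theorem \ref{thm:d}]
As in the proof of Theorem \ref{thm:ud}, each condition implies that there is a regular form satisfying (\ref{eq:fdi}), so we assume this. By Lemmas \ref{lem:red} and \ref{lem:ext}, the system is dissipative if and only if $W_{c}$ is everywhere finite for some $c$. Now, (\ref{eq:J}) gives
\[
J_{\tau}(z)=(e^{E\tau}z)^{T}\Theta(\tau)e^{E\tau}z-z^{T}Yz.
\]
Here $|e^{E\tau}z|\asymp|z|$. Also, since $H$ is block triangular, $e^{E\tau}$ maps the vectors with last block $w$ onto those with last block $e^{E_{2}\tau}w$. So condition 1 is equivalent to the first of the following two statements:
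\begin{enumerate}[label=(S\arabic*),leftmargin=0.9cm]
\item For some $c$, each $w$ has a $b$ such that (\ref{eq:tor}) holds for all $\tau\geq0$ and all $z=\col(x_{1},p,e^{E_{2}\tau}w)$.
\item For some $c$, each $w$ has a $b$ such that, for all sufficiently large $\tau$, (\ref{eq:tor}) holds for all $z=\col(x_{1},p,\theta w)$ with $\theta\in\Tor$.
\end{enumerate}
Clearly 2 $\Rightarrow$ (S1). We show that (S1) $\Rightarrow$ (S2) $\Rightarrow$ 2.

{\bf (S1) $\boldsymbol{\Rightarrow}$ (S2).}\hspace{0.3cm} Fix $w$. For each integer $b$, consider the set of $\theta\in\Tor$ such that (\ref{eq:tor}) holds for all $\tau\geq0$ and all $z=\col(x_{1},p,e^{E_{2}\tau}\theta w)$. These sets are closed, and they cover $\Tor$ by (S1). By Baire's theorem, one of them contains a non-empty open set $O$, and we fix the corresponding $b$. Choose $\theta_{0}\in O$ and a semialgebraic neighbourhood $U$ of the identity in $\Tor$ with $\theta_{0}UU\subset O$. Cover $\Tor$ by finitely many sets $\theta_{i}U$. For each $i$, there are arbitrarily large $\tau$ with $e^{-E_{2}\tau}\theta_{i}\in\theta_{0}U$, and hence with $\theta_{i}U\subset e^{E_{2}\tau}O$. For those $\tau$,
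\begin{equation}
\text{(\ref{eq:tor}) holds for all }z=\col(x_{1},p,\theta w)\text{ with }\theta\in\theta_{i}U. \label{eq:st}
\end{equation}
By the Tarski--Seidenberg theorem, (\ref{eq:st}) is a Boolean combination of sign conditions on finitely many polynomials in $\tau$ and the $e^{\alpha\tau}$. Each such function has constant sign for large $\tau$. So (\ref{eq:st}) holds for all sufficiently large $\tau$. As there are finitely many $i$, this proves (S2).

{\bf (S2) $\boldsymbol{\Rightarrow}$ 2.}\hspace{0.3cm} Taking $w=0$ and scaling $z$ shows that $\Theta(\tau)+cI\geq0$ on the subspace $x_{2}=0$ for all large $\tau$. After increasing $c$, we have $\Theta(\tau)+cI\geq I$ on that subspace for all $\tau\geq0$. The left-hand side of (\ref{eq:tor}) is then bounded below whenever $\tau$ and the last block of $z$ range over bounded sets. Since $\Tor w$ is bounded, condition 2 follows on increasing $b$.

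{\bf Decidability.}\hspace{0.3cm} The regular form, $G$, and the decomposition (\ref{eq:jord}) can be computed exactly over the algebraic numbers. Condition (\ref{eq:fdi}) is decided by quantifier elimination. A basis for the integer relations among finitely many algebraic numbers is found by expressing them in a basis of a number field, so defining equations for $\Tor$ can be computed.

It remains to decide (S2). Treat the $e^{\alpha\tau}$ as additional variables, and eliminate the quantifiers over $\theta$, $x_{1}$ and $p$. Restoring the exponentials gives sign conditions on finitely many sums
\[
\textstyle\sum_{\mu,k}a_{\mu k}(c,b,w)\tau^{k}e^{\mu\tau}.
\]
Here the $a_{\mu k}$ are polynomials, and the exponents $\mu$ are algebraic, so they can be compared exactly and like terms can be collected. For large $\tau$, the sign of such a sum is that of the non-zero coefficient with lexicographically greatest $(\mu,k)$, or is zero if there is none. Therefore the triples $(c,b,w)$ that meet the requirement in (S2) form a computable semialgebraic set. One further elimination decides whether there is a $c$ such that every $w$ has a suitable $b$.
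\end{IEEEproof}

\section{Hardness of dissipativity}
\label{sec:hard}
\begin{IEEEproof}[Proof of Theorem \ref{thm:hard}]
Given a system $\frac{dx}{dt}=Ax$ and a quadratic form $\phi$, let $\sigma$ be the derivative of $\phi$ along solutions. Then $\sigma$ is a quadratic supply rate, and the system is dissipative if and only if $\phi(x(\tau))$ is bounded below on $\tau\geq0$ for each solution.

{\bf Condition 1.}\hspace{0.3cm} After homogenising with a new variable $a_{1}$, the equations are solvable if and only if there is an $a\in\R^{k}$ with
\begin{equation}
a_{1}\neq0\ \text{ and }\ a^{T}Q_{h}a=0\quad(h=1,\ldots,m), \label{eq:quad}
\end{equation}
for certain rational symmetric matrices $Q_{h}$. This problem is NP-hard, since it includes linear equations in variables restricted to $\{0,1\}$. Let $\omega_{i}$ be the square root of the $i$th prime. These numbers are linearly independent over the rationals.

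The state comprises scalars $f_{il}$, $g_{il}$, $r_{l}$ ($i,l=1,\ldots,k$) and $s$, together with a symmetric $k\times k$ matrix $Z$ in the subspace defined by $\operatorname{trace}(Q_{h}Z)=0$ for all $h$. We use a rational basis for this subspace. Let
\begin{gather*}
\tfrac{df_{il}}{dt}=2f_{il}-\omega_{i}^{2}g_{il},\qquad\tfrac{dg_{il}}{dt}=f_{il}+2g_{il},\\
\tfrac{dr_{l}}{dt}=2r_{l},\qquad\tfrac{dZ}{dt}=Z,\qquad\tfrac{ds}{dt}=0,\\
\phi\coloneqq\textstyle\sum_{i,l}\big((f_{il}-r_{l})^{2}+(g_{il}-Z_{il})^{2}\big)-sZ_{11}.
\end{gather*}
These data are rational and can be written down in polynomial time. The variable $\xi_{il}\coloneqq f_{il}+j\omega_{i}g_{il}$ satisfies $\frac{d\xi_{il}}{dt}=(2+j\omega_{i})\xi_{il}$. Below, a variable without an argument denotes its initial value.

Suppose that $\phi$ is unbounded below along some solution. Then $\phi(x(\tau))<0$ along a sequence $\tau\to\infty$. So $sZ_{11}>0$, and each of the squares in $\phi$ is $O(e^{\tau})$ along that sequence. With $\epsilon\coloneqq e^{-\tau}$, dividing $\xi_{il}(\tau)$ by $e^{2\tau}$ gives
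\begin{equation}
e^{j\omega_{i}\tau}\xi_{il}=r_{l}+j\epsilon\omega_{i}Z_{il}+O(\epsilon^{3/2}). \label{eq:app}
\end{equation}
If $r_{1}=0$, then taking moduli and limits gives $\xi_{11}=0$, and (\ref{eq:app}) then contradicts $Z_{11}\neq0$. So $r_{1}\neq0$, and $\xi_{i1}\neq0$ for every $i$. Dividing two instances of (\ref{eq:app}),
\[
\frac{\xi_{il}}{\xi_{i1}}=\frac{r_{l}}{r_{1}}+j\epsilon\omega_{i}\frac{Z_{il}r_{1}-Z_{i1}r_{l}}{r_{1}^{2}}+O(\epsilon^{3/2}).
\]
The left-hand side is constant, so $Z_{il}r_{1}=Z_{i1}r_{l}$ for all $i$ and $l$. Thus $Z$ is symmetric with rank one and $Z_{11}\neq0$. Hence $Z=\pm aa^{T}$, where $a$ satisfies (\ref{eq:quad}).

Conversely, let $a$ satisfy (\ref{eq:quad}). For each positive integer $\nu$, let $O_{\nu}$ be the set of $\psi\in\mathbb{C}^{k}$, with entries of modulus one, for which some $\tau>\nu$ satisfies
\begin{equation}
|e^{j\omega_{i}\tau}\psi_{i}-\exp(j\omega_{i}a_{i}e^{-\tau})|<e^{-2\tau}\quad(i=1,\ldots,k). \label{eq:baire}
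\end{equation}
This set is open in the torus. For every $\tau>\nu$, it contains the point with entries $\exp(j\omega_{i}(a_{i}e^{-\tau}-\tau))$, so it is dense by Kronecker's theorem. By Baire's theorem, some $\psi$ lies in every $O_{\nu}$. Take the initial state $\xi_{il}=\psi_{i}a_{l}$, $r_{l}=a_{l}$, $Z=aa^{T}$ and $s=1$. Along a sequence $\tau\to\infty$ that satisfies (\ref{eq:baire}),
\begin{align*}
\xi_{il}(\tau)&=e^{2\tau}a_{l}\big(1+j\omega_{i}a_{i}e^{-\tau}+O(e^{-2\tau})\big)\\
&=r_{l}(\tau)+j\omega_{i}Z_{il}(\tau)+O(1).
\end{align*}
So $\phi(x(\tau))=O(1)-a_{1}^{2}e^{\tau}$, and the system is not dissipative.

{\bf Condition 2.}\hspace{0.3cm} Use the same differential equations with $k=2$, $\omega_{1}=1$ and $\omega_{2}=\omega$. Retain only the seven variables $f_{11},g_{11},f_{21},g_{21},r_{1},Z_{11}$ and $s$, and let
\[
\phi\coloneqq(f_{11}{-}r_{1})^{2}+(g_{11}{-}Z_{11})^{2}+(f_{21}{-}r_{1})^{2}+g_{21}^{2}-sZ_{11}.
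\]
If $\omega$ is irrational, then the preceding paragraph, with $a=\col(1,0)$, shows that the system is not dissipative. Now let $\omega=p/q$ for positive integers $p$ and $q$, and suppose that $\phi$ is unbounded below along some solution. As before, $Z_{11}\neq0$, $r_{1}\neq0$, and (\ref{eq:app}) holds for $l=1$ with $Z_{21}=0$. Since $(e^{j\tau})^{p}=(e^{j\omega\tau})^{q}$, we obtain
\[
(\xi_{11}/r_{1})^{p}(\xi_{21}/r_{1})^{-q}=1+jp\epsilon Z_{11}/r_{1}+O(\epsilon^{3/2}).
\]
The left-hand side is constant, so $Z_{11}=0$, a contradiction.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{W72} J. C. Willems, ``Dissipative dynamical systems, Parts I and II,'' \emph{Arch. Ration. Mech. Anal.}, vol. 45, pp. 321--393, 1972.
\bibitem{W71} J. C. Willems, ``Least squares stationary optimal control and the algebraic Riccati equation,'' \emph{IEEE Trans. Autom. Control}, vol. 16, no. 6, pp. 621--634, 1971.
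\bibitem{CWB} M. K. \c{C}aml{\i}bel, J. C. Willems, and M. N. Belur, ``On the dissipativity of uncontrollable systems,'' in \emph{Proc. 42nd IEEE Conf. Decision and Control}, 2003.
\bibitem{PB} D. Pal and M. N. Belur, ``Dissipativity of uncontrollable systems, storage functions, and Lyapunov functions,'' \emph{SIAM J. Control Optim.}, vol. 47, no. 6, 2008.
\bibitem{HB} T. H. Hughes and E. H. Branford, ``Dissipativity, reciprocity and passive network synthesis: from Jan Willems' seminal Dissipative Dynamical Systems papers to the present day,'' arXiv:2102.08855, 2021.
\bibitem{H17} T. H. Hughes, ``A theory of passive linear systems with no assumptions,'' \emph{Automatica}, vol. 86, pp. 87--97, 2017.
\bibitem{H18} T. H. Hughes, ``On the optimal control of passive or non-expansive systems,'' \emph{IEEE Trans. Autom. Control}, vol. 63, no. 12, 2018; arXiv:1703.08153.
\bibitem{BPR} S. Basu, R. Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.
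\bibitem{Cas} J. W. S. Cassels, \emph{An Introduction to Diophantine Approximation}. Cambridge Univ. Press, 1957.
\bibitem{Goh} B. S. Goh, ``Necessary conditions for singular extremals involving multiple control variables,'' \emph{SIAM J. Control}, vol. 4, no. 4, 1966.
\bibitem{CA} D. J. Clements and B. D. O. Anderson, \emph{Singular Optimal Control: The Linear-Quadratic Problem}. Springer, 1978.
\bibitem{TR} H. L. Trentelman and P. Rapisarda, ``Pick matrix conditions for sign-definite solutions of the algebraic Riccati equation,'' \emph{SIAM J. Control Optim.}, vol. 40, no. 3, 2001.
\bibitem{Sch} C. W. Scherer, ``The general nonstrict algebraic Riccati inequality,'' \emph{Linear Algebra Appl.}, vol. 219, 1995.
\bibitem{VSB} M. Vukosavljev, A. P. Schoellig, and M. E. Broucke, ``The regular indefinite linear quadratic optimal control problem: stabilizable case,'' \emph{SIAM J. Control Optim.}, vol. 56, no. 1, 2018; arXiv:1905.00509.
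\bibitem{Mol} B. P. Molinari, ``Nonnegativity of a quadratic functional,'' \emph{SIAM J. Control}, vol. 13, no. 4, 1975.
\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed. Springer, 1976.
\bibitem{OW} J. Ouaknine and J. Worrell, ``Ultimate positivity is decidable for simple linear recurrence sequences,'' in \emph{Proc. ICALP}, 2014.
\bibitem{BDJB} P. C. Bell, J.-C. Delvenne, R. M. Jungers, and V. D. Blondel, ``The continuous Skolem--Pisot problem,'' \emph{Theoret. Comput. Sci.}, vol. 411, 2010.
\end{thebibliography}

\appendices
\section{Reduction to a regular problem}
\label{app:red}
\begin{IEEEproof}[Proof of Lemma \ref{lem:red}]
Start with $F=0$. At each step, let $R$ be the matrix of the form $\sigma(0,u)$.

{\bf Case (i): $\boldsymbol{u_{0}^{T}Ru_{0}<0}$ for some $\boldsymbol{u_{0}}$.}\hspace{0.3cm} The constant input $u_{0}$, applied from the origin, has cost $\tau u_{0}^{T}Ru_{0}+O(\tau^{2})$. This is negative for small $\tau$, so $V(0)=\infty$ by scaling, and we stop.

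{\bf Case (ii): $\boldsymbol{R>0}$.}\hspace{0.3cm} Completing the square gives $\sigma=|R^{1/2}u+Kx|^{2}+x^{T}Qx$ for some $K$ and $Q$. With $R^{1/2}u+Kx$ as the new input, the problem is regular and $V$ is unchanged, and we stop. This includes the case $n=0$.

In the remaining cases $R\geq0$ is singular. After a change of input coordinates, $u=\col(u_{1},u_{2})$ with $u_{1}$ scalar and $\sigma=2u_{1}h^{T}x+\sigma_{1}(x,u_{2})$. Let $b$ be the first column of $B$.

{\bf Case (iii): $\boldsymbol{b=0}$.}\hspace{0.3cm} If $h=0$, delete $u_{1}$. Otherwise, take $x_{0}=h$, $u_{2}=0$ and $u_{1}=-\lambda h^{T}x$. Letting $\lambda\to\infty$ gives $V(h)=\infty$, and we stop.

{\bf Case (iv): $\boldsymbol{b\neq0}$.}\hspace{0.3cm} Choose state coordinates $x=\col(\xi,\hat{x})$, with $\xi$ scalar, in which $b$ is the first unit vector, and write $h=\col(h_{1},\hat{h})$. With $\hat{u}\coloneqq\col(\xi,u_{2})$, we have $\frac{d\hat{x}}{dt}=\hat{A}\hat{x}+\hat{B}\hat{u}$ for some $\hat{A}$ and $\hat{B}$. Also, $u_{1}-\frac{d\xi}{dt}$ is linear in $(\hat{x},\hat{u})$. Hence
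\[
\sigma=\tfrac{d}{dt}\chi(x)+\hat{\sigma}(\hat{x},\hat{u}),\qquad\chi(x)\coloneqq h_{1}\xi^{2}+2\xi\hat{h}^{T}\hat{x},
\]
for a quadratic form $\hat{\sigma}$. The cost on $[0,\tau]$ is therefore
\[
-\chi(x_{0})+\int_{0}^{\tau}\hat{\sigma}\,dt+\chi(x(\tau))+x(\tau)^{T}Fx(\tau).
\]
For fixed $x_{0}$ and $\tau>0$, this is a continuous function of $(\hat{u},\xi(\tau))\in L^{2}\times\R$. The admissible pairs are dense, because $\xi$ can be any function with a square integrable derivative and the given initial value. So $\hat{u}$ and $\xi(\tau)$ may be optimised independently.

Suppose that $\chi(x)+x^{T}Fx$ is unbounded below in $\xi$ for some $\hat{x}$. Since $\hat{x}$ is reached from $e^{-\hat{A}\tau}\hat{x}$ with $\hat{u}=0$, the function $V$ is infinite somewhere, and we stop. Otherwise the minimum over $\xi$ is a quadratic form $\hat{x}^{T}\hat{F}\hat{x}$. Then $V(x_{0})=\chi(x_{0})+\hat{V}(\hat{x}_{0})$, where $\hat{V}$ belongs to the problem $(\hat{A},\hat{B},\hat{\sigma},\hat{F})$, and we continue with that problem.

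Every step that does not stop reduces $d+n$ by one. Composing the steps gives $L$ and $\Xi$.
\end{IEEEproof}

\section{Supply rates for which the LMI is exact}
\label{app:sig}
Here we justify Remark \ref{rem:sig}. Write $\sigma=|w_{+}|^{2}-|w_{-}|^{2}$, where $(u,y)\mapsto(w_{+},w_{-})$ is invertible. If $n_{-}=0$, then $X=0$ solves (\ref{eq:lmi}). For any dissipative system, case (i) of Appendix \ref{app:red} gives $\sigma(u,Du)\geq0$. So $u\mapsto w_{+}$ is injective on the graph of $D$, and $n_{+}\geq n$. If $n_{+}=n$, then $w_{+}$ can be taken as the input and $w_{-}$ as the output. The system is then non-expansive, and \cite[Theorem 20]{H18} provides a solution to (\ref{eq:lmi}).

Now let $n_{+}>n$ and $n_{-}>0$. The $n$-dimensional subspaces on which $\sigma$ is positive definite form a non-empty open set, so one of them is the graph of a matrix $D$. The form $\sigma$ is indefinite on the $\sigma$-orthogonal complement of this graph. So that complement contains $e_{1}$ and $e_{2}$ with $\sigma(x_{1}e_{1}+x_{2}e_{2})=2x_{1}x_{2}$. Choose $C$ such that $\col(0,Cx)-x_{1}e_{1}-x_{2}e_{2}$ lies in the graph for all $x\in\R^{2}$. Then $\min_{u}\sigma(u,Cx+Du)=2x_{1}x_{2}$. With $A=\operatorname{diag}(1,-2)$ and $B=0$, we obtain $S_{a}(x)=\max\{0,-2x_{1}x_{2}\}$. The solution $\col(e^{t},0)$ can be followed with zero supply, so any quadratic storage function vanishes on the $x_{1}$ axis. It is then a multiple of $x_{2}^{2}$, which cannot dominate $S_{a}$.

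\end{document}
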